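# The Limits of Multisample Flow Matching: Minibatch Couplings Straighten Flows at Rate $k^{-4/d}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based generative models are cheap to sample when their trajectories are straight. Multisample Flow Matching straightens them by pairing noise with data inside minibatches of size $k$. We determine how straight such a batch can make the flow. For Gaussian noise in $\mathbb R^d$ and data of finite entropy and variance, every pairing rule leaves a straightness error of at least an explicit constant times $k^{-4/d}$. When $d\ge4$ and the optimal transport map is smooth and bi-Lipschitz, minibatch optimal transport attains this bound up to logarithms, so it is rate-optimal among all minibatch couplings. Under the same assumptions, the flow squares the error of the coupling on which it is trained: the coupling has excess transport cost of order $k^{-2/d}$, and the flow at most $k^{-4/d}$, up to logarithms. The main step is a regularity estimate for the probability that two given points are matched.

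## 1 Introduction

Continuous-time generative models turn noise into data by integrating a learned vector field (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). The cost of sampling depends on how much the trajectories bend, and this depends on how noise and data were paired in training.

Pooladian et al. (2023) introduced *Multisample Flow Matching*, which chooses the pairing within a batch of $k$ noise samples and $k$ data samples. Any doubly stochastic rule preserves the marginals. They proposed four rules: optimal transport (BatchOT), its entropic version, stable matching, and a heuristic. For BatchOT they proved that, as $k\to\infty$, the training loss and the straightness error vanish and the transport cost of the flow becomes optimal. They also observed numerically that this cost converges faster than the cost of the BatchOT coupling itself.

Three questions remain. How straight is the flow at a given batch size? Could another rule do substantially better than BatchOT? By how much does the flow improve on its coupling?

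**Contributions:** We answer these questions for Gaussian noise on $\mathbb R^d$.

We first prove a lower bound on the straightness error that holds for every rule, batch size and data distribution (Theorem 3.2). For data of finite entropy it has order $k^{-4/d}$.

Our main result is that BatchOT attains this order when the optimal map is smooth (Theorem 4.1). The same upper bound holds for the excess cost of the flow, although the coupling's excess cost has order $k^{-2/d}$. The reason is a cancellation. Individual regression targets are wrong by about $k^{-1/d}$, but at every time $t$ their conditional mean is wrong by only about $k^{-2/d}$.

## 2 Preliminaries

Throughout, $q_0=\gamma$ is the standard Gaussian on $\mathbb R^d$, and $\gamma$ also denotes its density. The data distribution $q_1$ has finite variance, and $s_1^2=\frac1d\operatorname{tr}\operatorname{Cov}(q_1)$.

### 2.1 Flow Matching

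Let $(x_0,x_1)\sim q$ have marginals $q_0,q_1$. Put $x_t=(1-t)x_0+tx_1$ and
$$u_t(x)=\mathbb E[x_1-x_0\mid x_t=x].$$
A *flow* of $q$ is a random path with $\dot\psi_t=u_t(\psi_t)$ such that $\psi_t$ has the law of $x_t$ for all $t$. One exists by the superposition principle: a weakly continuous solution of the continuity equation with square-integrable velocity is the family of marginals of a random integral curve (Ambrosio et al., 2008, Theorem 8.2.1). If $u$ is $C^1$, the flow is unique and is determined by $\psi_0$.

The optimal value of the Joint Conditional Flow Matching loss and the *straightness* are
$$\mathcal L=\int_0^1\mathbb E|x_1-x_0-u_t(x_t)|^2dt,\qquad S=\int_0^1\mathbb E|\dot\psi_t-(\psi_1-\psi_0)|^2dt.$$
Expanding both squares gives an identity of Liu et al. (2023):
$$\mathbb E|x_1-x_0|^2=\mathbb E|\psi_1-\psi_0|^2+S+\mathcal L.\tag{1}$$

### 2.2 Multisample Couplings

Draw $X_1,\dots,X_k\sim q_0$ and $Y_1,\dots,Y_k\sim q_1$ independently. Choose a doubly stochastic matrix $\Pi$ depending on them, and output $(X_i,Y_j)$ with probability $\Pi_{ij}/k$. The law $q$ of the output is a *multisample coupling*. Since $\Pi_{ij}\le1$,
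$$q\le k\,q_0\otimes q_1.\tag{2}$$
BatchOT uses the permutation $\sigma$ minimizing $\sum_i|X_i-Y_{\sigma(i)}|^2$.

### 2.3 Optimal Transport

Let $T=\nabla\varphi$, with $\varphi$ convex, be the optimal map from $q_0$ to $q_1$. Its cost is $W_2^2(q_0,q_1)$. The optimal flow is $T_t=(1-t)\mathrm{id}+tT$, and its velocity is given by $u_t^*(T_t(x))=T(x)-x$.

## 3 A Lower Bound for All Multisample Couplings

A large training loss might seem compatible with a straight flow, since errors in the regression targets can cancel. The next lemma limits this cancellation.

**Lemma 3.1.** *For every joint distribution $q$ and every flow of $q$,*
$$S\ge\frac{\mathcal L^2}{4d(1+s_1)^2}.$$

By (2), a multisample coupling carries at most $\log k$ nats of mutual information, which forces $\mathcal L$ to be large. Let
$$\mathsf D(R)=\inf\{\mathbb E|x_1-y|^2: I(x_1;y)\le R\}$$
be the distortion-rate function of the data.

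**Theorem 3.2.** *Every multisample coupling with batch size $k$ satisfies*
$$2\sqrt d\,(1+s_1)\sqrt S\ \ge\ \mathcal L\ \ge\ \int_0^\infty\mathsf D\big(\log k+d\log(1+s_1\tau)\big)\,d\tau.$$
*In particular, if $q_1$ has finite differential entropy $\mathsf h(q_1)$ and $N_1=e^{2\mathsf h(q_1)/d}/(2\pi e)$, then*
$$\mathcal L\ge\frac{dN_1}{s_1}\,k^{-2/d},\qquad S\ge\frac{dN_1^2}{4s_1^2(1+s_1)^2}\,k^{-4/d}.$$

For example, if $q_1$ is also standard Gaussian, then $S\ge dk^{-4/d}/16$. Reaching $S\le\epsilon d$ then requires $k\ge(16\epsilon)^{-d/4}$, whichever rule is used. For data of intrinsic dimension $m$, in the sense that $\mathsf D(R)$ is at least a constant times $e^{-2R/m}$, the bound has order $k^{-4/m}$. The proofs are in Appendices A.1 and A.2.

## 4 BatchOT Attains the Bound

We make the following assumption on the optimal map.

**(A)** $\varphi\in C^4(\mathbb R^d)$ and $\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I$ for some $\kappa\ge1$. The third and fourth derivatives of $\varphi$ grow at most polynomially.

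The assumption allows multimodal targets. It also holds whenever $-\log q_1$ is strongly convex with bounded second and third derivatives, by the contraction theorem of Caffarelli (2000) and interior regularity for the Monge–Ampère equation.

Constants $C$ depend only on $d$ and $\varphi$. We write $A\lesssim B$ if $A\le(\log k)^CB$ for all large $k$.

**Theorem 4.1.** *Let $d\ge4$, assume (A), and use BatchOT. Then $u$ is $C^1$, and for all large $k$:*

1. $\displaystyle\sup_{t\in[0,1]}\mathbb E|u_t(x_t)-u_t^*(x_t)|^2\lesssim k^{-4/d}$.
2. $C^{-1}k^{-4/d}\le S\lesssim k^{-4/d}$.
3. $\mathbb E|\psi_1-T(\psi_0)|^2\lesssim k^{-4/d}$ *and* $\ \mathbb E|\psi_1-\psi_0|^2-W_2^2(q_0,q_1)\lesssim k^{-4/d}$.
4. $C^{-1}k^{-2/d}\le\mathcal L\le\mathbb E|x_1-x_0|^2-W_2^2(q_0,q_1)\lesssim k^{-2/d}$.

By Theorem 3.2, no rule improves on the straightness or the loss of BatchOT by more than a logarithmic factor. Parts 3 and 4 show that the flow at least doubles the convergence exponent of the transport cost.

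We now state the ingredients of the proof. Write $Y_j=T(Z_j)$, so that both $X_i$ and $Z_j$ are standard Gaussian. Up to functions of $x$ alone and of $z$ alone, $\frac12|x-T(z)|^2$ equals
$$c(x,z)=\varphi(x)-\varphi(z)-\langle T(z),x-z\rangle,\qquad \frac{|x-z|^2}{2\kappa}\le c(x,z)\le\frac{\kappa|x-z|^2}{2}.$$
Thus BatchOT minimizes the total cost $c$. Let $\pi$ be the law of $(X_1,Z_{\sigma(1)})$. With $\lambda=k\,\gamma\otimes\gamma$, we have
$$\pi=P\lambda,\qquad P(x,z)=\mathbb P\big(\sigma(1)=1\mid X_1=x,\ Z_1=z\big).$$

### 4.1 Matched Pairs Are Close

Let $L$ be the power of two in $[\log k,2\log k)$. Call a quantity *negligible* if it is $O(k^{-n})$ for every $n$. Near $x$, the spacing between samples has order
$$r(x)=k^{-1/d}e^{|x|^2/(2d)}.$$

**Proposition 4.2.** *There is a constant $a$ such that, outside an event of negligible probability, every matched pair $(x,z)$ satisfies*
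$$|x-z|\le L^a\min\{r(x),r(z)\}.$$

We increase $a$ so that the same bound holds for batches of size $k-1$. A *bulk ball* is a ball $B$ of radius $1/L$ whose center $x_B$ satisfies $r_B:=r(x_B)\le L^{-a-2}$.

### 4.2 The Averaged Problem Has Quadratic Growth

A single batch can have very different assignments of almost equal cost. After averaging over batches, the problem behaves as if it were strongly convex. This rests on a concavity property.

**Lemma 4.3.** *For rows $\mathsf a^1,\dots,\mathsf a^k\in\mathbb R^k$, let $F(\mathsf a^1,\dots,\mathsf a^k)=\max_\sigma\sum_i\mathsf a^i_{\sigma(i)}$. Then $\mu\mapsto\int F\,d\mu^{\otimes k}$ is concave on probability measures with finite first moment.*

The lemma bounds the effect of perturbing all rows by $k$ times the effect of perturbing one row. The latter is governed by the probability of a near tie.

**Proposition 4.4.** *Let $\pi'=P'\lambda$ be any multisample coupling, written in the coordinates $(x,z)$. For every bulk ball $B$,*
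$$\int_{\mathbb R^d\times B}(P'-P)_+^2\,d\lambda\lesssim r_B^{-2}\int c\,d(\pi'-\pi)+k^{-20}.$$

### 4.3 The Matching Probability Varies Slowly Along the Diagonal

Deforming both samples by the same $\gamma$-preserving map produces another rule of almost the same cost. Applying Proposition 4.4 to these rules gives the central estimate.

**Proposition 4.5.** *For every bulk ball $B$,*
$$\int_{(B\times B)\cap\{|x-z|\le4L^ar_B\}}|\nabla_xP+\nabla_zP|^2\,d\lambda\lesssim\gamma(B).$$

Moving one point by $r$ changes $P$ substantially. The proposition says that moving both points by $r$ changes it by only about $r$. Consequently, conditioning the displacement $z-x$ on $x_t$ instead of $x_0$ changes its mean by about $r^2$. The marginal constraints then force the mean itself to be this small (Appendix A.7).

## 5 Related Work

Minibatch transport plans were studied by Fatras et al. (2021) and brought to Flow Matching by Pooladian et al. (2023) and Tong et al. (2024). Chen & Levine (2026) give further consistency and monotonicity results. Boïté et al. (2026) obtain rates for the cost and the averaged plan when the target is discrete, and Jeon (2026) finds sharp asymptotics in that case. For smooth maps, upper bounds like the one in Theorem 4.1(4) follow from stability estimates (Manole et al., 2024) and Gaussian matching rates (Ledoux & Zhu, 2021). These rates concern the coupling. Through (1), the smooth-map bound gives only order $k^{-2/d}$ for $S$.

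The closest lower bound is due to Zhang et al. (2025). They show that $\operatorname{Var}(x_1\mid x_0)$ has order at least $k^{-2/m}$ for every rule and $m$-dimensional data. Theorem 3.2 treats all times and bounds the straightness itself. Lemma 3.1 is a quantitative form of the fact that straight flows require deterministic couplings (Liu et al., 2023; Tsimpos & Marzouk, 2025).

### 5.1 Origins of the Techniques

The exchange argument in Lemma 4.3 goes back to Shapley (1962), and its link with tree metrics is part of discrete convex analysis (Hirai & Murota, 2004). Dughmi et al. (2011) use a related concavity under random sampling. Lemma A.2 adapts the dyadic constructions of Ajtai et al. (1984) and García Trillos & Slepčev (2015). An estimate like Lemma A.3 appears in Carlier et al. (2024). Comparing an optimal matching with a linear elliptic equation is the approach of Goldman et al. (2021). Appendix A.4 also uses Moser's test functions, and Appendix A.6 uses Nirenberg's difference quotients.

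## 6 Conclusion

For Gaussian noise, smooth optimal maps and $d\ge4$, the best straightness available from batches of size $k$ is $k^{-4/d}$ up to logarithms, and BatchOT achieves it. A better exponent requires leaving the multisample framework. Our results concern the exact marginal vector field and do not include the error of a trained network. The upper bounds are asymptotic at fixed $d$, and we have not determined the power of the logarithm.

## A Theorems and Proofs

### A.1 Proof of Lemma 3.1

Let $y=(\psi_0+\psi_1)/2$ and $e=y-\psi_{1/2}$. Then
$$e=\tfrac12\int_0^1\operatorname{sgn}(t-\tfrac12)\big(\dot\psi_t-(\psi_1-\psi_0)\big)dt,$$
so $\mathbb E|e|^2\le S/4$. Since $\psi_t$ has the law of $x_t$, we have $\mathbb Ee=0$ and $\mathbb E|y-\mathbb Ey|^2\le d(1+s_1)^2/4$. The parallelogram law and (1) give
$$\frac{\mathcal L+S}{4}=\mathbb E|y|^2-\mathbb E|\psi_{1/2}|^2\le2\,\mathbb E\langle y-\mathbb Ey,e\rangle\le\frac{\sqrt d\,(1+s_1)\sqrt S}{2}.\qquad\square$$

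### A.2 Proof of Theorem 3.2

By (2), $I(x_0;x_1)\le\log k$. Hence, for $t<1$,
$$\mathsf h(x_t\mid x_1)\ge\tfrac d2\log(2\pi e)-\log k+d\log(1-t).$$
The total variance of $x_t$ is at most $d(1-t+ts_1)^2$, so
$$\mathsf h(x_t)\le\tfrac d2\log(2\pi e)+d\log(1-t+ts_1).$$
With $\tau=t/(1-t)$, these give $I(x_1;x_t)\le\log k+d\log(1+s_1\tau)$. Since $x_1-x_0=(x_1-x_t)/(1-t)$,
$$\mathbb E|x_1-x_0-u_t(x_t)|^2\ge(1-t)^{-2}\,\mathsf D\big(\log k+d\log(1+s_1\tau)\big).$$
Integrate using $d\tau=(1-t)^{-2}dt$ and apply Lemma 3.1. The explicit bounds follow from Shannon's inequality $\mathsf D(R)\ge dN_1e^{-2R/d}$. $\square$

### A.3 Setting for the Upper Bound

**Notation.** From now on $d\ge4$, (A) holds, and $k$ is large. Let $K=[-L,L]^d$ and $\bar\gamma=\gamma(\cdot\mid K)$. The mass $\gamma(K^c)$ is negligible, and
$$k\gamma r^d=(2\pi)^{-d/2},\qquad\gamma r^4\le k^{-4/d},\qquad\int_Kr^d\,d\gamma\lesssim k^{-1}.\tag{3}$$
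On $K$, the functions $r$ and $\gamma$ change by a bounded factor over distances $O(1/L)$. Where $r\le1$ we have $|x|\le\sqrt{2L}$, and the factor is $1+o(1)$. The optimal permutation is almost surely unique, even when $X_1$ and $Z_1$ are fixed.

**Proof structure.** We first record a crude smoothness bound. Appendices A.4–A.6 prove the statements of Sections 4.1–4.3, and Appendix A.7 deduces the theorem.

**Lemma A.1.** *The function $\tilde P(x,y)=P(x,T^{-1}(y))$ is positive and $C^2$, and its first and second derivatives are bounded by $Ck^2$. The field $u$ is $C^1$ on $[0,1]\times\mathbb R^d$.*

*Proof.* Translating all the $X_i$, or all the $Y_j$, does not change $\sigma$. Hence
$$\tilde P(x,y)=\int_{\mathcal E}\prod_{i=2}^k\gamma(x_i'+x)\,q_1(y_i'+y)\,dx_i'\,dy_i'$$
for a fixed set $\mathcal E$ with nonempty interior. By (A), the density $q_1=(\gamma/\det\nabla^2\varphi)\circ T^{-1}$ has Gaussian decay, and $\log q_1$ is $C^2$ with derivatives of polynomial growth. Differentiating under the integral proves the first claim.

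It follows that $q=k\tilde P\,\gamma\otimes q_1$ is positive, and that $q$ and $\nabla q$ have Gaussian decay. Finally, $u_t(x)$ is the ratio of $\int v\,q(x-tv,x+(1-t)v)\,dv$ to $\int q(x-tv,x+(1-t)v)\,dv$. Both integrals are $C^1$, and the second is positive. $\square$

### A.4 Proof of Proposition 4.2

**Lemma A.2.** *Let $\hat\gamma$ be the empirical measure of $k$ Gaussian samples. Outside an event of negligible probability, $\hat\gamma$ is supported in $K$, and there is a coupling $X\sim\bar\gamma$, $\hat X\sim\hat\gamma$ with*
$$|\hat X-X|\le L^6\min\{r(X),r(\hat X)\}.$$

*Proof.* We first describe how to move mass within a box $\Omega=\prod_i(\alpha_i,\beta_i)\subset K$. Let $f,f'\ge\frac12$ be bounded, with equal $\gamma$-integrals over $\Omega$, and put $\theta=f-f'$. Let $\theta_i$ be the conditional mean of $\theta$ given the first $i$ coordinates, under $\gamma(\cdot\mid\Omega)$. Define
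$$v_i(x)=e^{x_i^2/2}\int_{\alpha_i}^{x_i}(\theta_i-\theta_{i-1})(x_1,\dots,x_{i-1},y)\,e^{-y^2/2}dy.$$
Then $\operatorname{div}(\gamma v)=\theta\gamma$, with no flux through $\partial\Omega$. Apply the superposition principle to the linear interpolation of $f\gamma$ and $f'\gamma$. It transports one to the other in unit time, along curves of speed at most $2|v|$.

If $\Omega$ is a cube of side $s\le1/L$, then $|v|\le Cs\|\theta\|_\infty$. If $\Omega=K$ and $|\theta|\le Ar$, then $|v|\le CAr$. For the second bound, use that $r$ is a product over coordinates and integrate from the endpoint nearer to $x_i$.

Now condition on all samples lying in $K$. Call a dyadic cube $Q\subset K$ of side $s\le1/L$ *heavy* if $k\bar\gamma(Q)\ge L^3$. There are at most $kL$ heavy cubes, in at most $L$ generations. By Chernoff's bound, outside a negligible event they all satisfy
$$\Big|\frac{\hat\gamma(Q)}{\bar\gamma(Q)}-1\Big|\le\frac{L}{\sqrt{k\bar\gamma(Q)}}\le\min\Big\{\frac12,\ \frac{CL}{s}\inf_Qr\Big\}.$$
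Let $O$ be the union of the cubes of side $1/L$ that are not heavy. On $O$ we have $r\ge L^{-2}$. Since $O$ contains a neighbor of a heavy cube, $k\bar\gamma(O)\ge L^3/C$. We may therefore also assume $|\hat\gamma(O)/\bar\gamma(O)-1|\le\frac12$.

We transport $\bar\gamma$ in three stages.

1. Using $\Omega=K$, give $O$ and each heavy cube of side $1/L$ its empirical mass. The speed is at most $CL^2r$.
2. Whenever all children of a current cube are heavy, give them their empirical masses, and repeat. Each generation moves points by at most $CLr$.
3. Send the mass of each terminal cube, and of $O$, to its own sample points. Terminal cubes have side at most $CLr$.

If $r\le L^{-4}$ at either end of a trajectory, the trajectory avoids $O$ and has length at most $CL^2r$. Otherwise the claim follows from $\operatorname{diam}K\le L^2$. $\square$

**Lemma A.3.** *Let $f$ be convex on $\mathbb R^d$, let $B_s\subset B_{2s}$ be concentric balls, and let $2\sqrt d\,\varepsilon\le s$. Then*
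$$\frac1{|B_s|}\int_{B_s}\operatorname{diam}\partial f\big(\bar B(x,\varepsilon)\big)\,dx\le\frac{C\varepsilon}{s}\operatorname{diam}\partial f(B_{2s}).$$

*Proof.* Put $t=2\sqrt d\,\varepsilon$ and $J(x)=\sum_i[\partial_if(x+te_i)-\partial_if(x-te_i)]$. After subtracting a supporting affine function at $x$, we have $f\ge0$ and $f(x\pm te_i)\le tJ(x)$. The convex hull of these points contains $\bar B(x,2\varepsilon)$. So the subgradients on $\bar B(x,\varepsilon)$ have norm at most $CJ(x)$. Integrate the $i$th term of $J$ along lines parallel to $e_i$. $\square$

Fix two samples satisfying Lemma A.2. The rest of the argument is deterministic. Glue the two couplings to obtain $(X,\hat X,\hat Z)$, and let $Z'$ be the partner of $\hat X$ under $\sigma$. Then $Z'$ and $\hat Z$ have the same law. In this subsection, expectations refer to these variables.

By linear programming duality, there is a maximum $\hat\varphi$ of affine functions with slopes $Y_j$ such that $Y_{\sigma(i)}\in\partial\hat\varphi(X_i)$. Put $h=\hat\varphi-\varphi$ and $\partial h=\partial\hat\varphi-T$. Then $|\partial h|\le CL$ on $K$, and every matched pair satisfies
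$$T(z)-T(x)\in\partial h(x),\qquad h(z)-h(x)\ge c(x,z).\tag{4}$$
Moreover, for a matched pair and any $\Delta>0$,
$$|\partial h|\le2\Delta\text{ on }\bar B(z,3\kappa\Delta)\quad\Longrightarrow\quad|x-z|\le3\kappa\Delta.\tag{5}$$
Indeed, otherwise let $e=(x-z)/|x-z|$ and $y'\in\partial\hat\varphi(z+3\kappa\Delta e)$. Monotonicity of $\partial\hat\varphi$ would give $0\le\langle T(z)-y',e\rangle\le-3\Delta+2\Delta$.

Define
$$\Lambda=\max\{|p|/r(x):x\in K,\ p\in\partial h(x)\}.$$
It suffices to prove $\Lambda\le L^N$ for a constant $N$. Then (4) gives $|x-z|\le\kappa L^Nr(x)$. If $r(z)\le L^{-N-2}$, then (5) gives $|x-z|\le3\kappa L^Nr(z)$. If not, $|x-z|\le\operatorname{diam}K\le L^{N+4}r(z)$. We may assume $\Lambda\ge1$.

**Step 1: the potential is small.** Let $\delta(x)$ be the oscillation of $h$, and $\omega(x)$ the diameter of $\partial h$, on $K\cap\bar B(x,L^6r(x))$. Treating $r\le L^{-8}$ and $r>L^{-8}$ separately gives
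$$\delta\lesssim\min\{r,\Lambda r^2\},\qquad\omega\lesssim\Lambda r.$$
The average of $\omega$ over a cube of side $1/L$ is $\lesssim r$. This follows from Lemma A.3 if the cube meets $\{r\le L^{-8}\}$, and from $\omega\le CL$ otherwise. By (3), $\mathbb E\,\omega(X)^d\lesssim\Lambda^{d-1}/k$.

The function $\beta(y)=|y|^{d-2}y$ satisfies $\beta(y')-\beta(y)\ge C^{-1}|y|^{d-2}(y'-y)$ for $y'\ge y$. By (4) and the equality of the laws of $Z'$ and $\hat Z$,
$$\mathbb E\,|h(\hat X)|^{d-2}|Z'-\hat X|^2\le C\,\mathbb E\big[\beta(h(\hat Z))-\beta(h(\hat X))\big]\le C\,\mathbb E\big[(|h|+\delta)^{d-2}\delta\big].$$
Here and below, functions without an argument are evaluated at $X$. By (4), $|\nabla h|\le\kappa|Z'-\hat X|+\omega$. Also, either $|h|\le2\delta$ or $|h|\le2|h(\hat X)|$. Hence
$$\mathbb E\,|h|^{d-2}|\nabla h|^2\le C\,\mathbb E\big[(|h|+\delta)^{d-2}\delta+|h|^{d-2}\omega^2+\delta^{d-2}|\nabla h|^2\big].$$

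Normalize the additive constant in $h$ so that $|h|^{d/2}\operatorname{sgn}h$ has mean zero, and let $A=\|h\|_{L^d(\bar\gamma)}$. The Gaussian restricted to a convex set satisfies the Poincaré inequality with constant one. Together with Hölder's inequality and (3), this gives
$$A^d\le C\,\mathbb E\,|h|^{d-2}|\nabla h|^2\lesssim A^{d-2}\Lambda^{2-2/d}k^{-2/d}+\Lambda^2/k.$$
Therefore
$$\int|h|^d\,d\bar\gamma\lesssim\Lambda^{d-1}/k.\tag{6}$$

**Step 2: near the worst point, $\nabla h$ is almost constant.** Suppose that $\Lambda>L^N$ along a sequence of configurations with $k\to\infty$. Let $x_*$ attain $\Lambda$, and put
$$\Delta=\Lambda r(x_*),\qquad\varepsilon=2L^6r(x_*).$$
Let $\ell\le1/L$ be a fixed power of $1/L$, independent of $N$, with $\ell\sup_K(|\nabla^3\varphi|+|x|)\to0$. Balls $B_s$ are now centered at $x_*$.

For $N\ge8$ we have $r(x_*)\le1$, so $|\partial h|\le2\Delta$ on $B_\ell$. By (6) and (3), the average of $|h|^d$ over $B_\ell$ is $\lesssim\Delta^d/\Lambda$, with an exponent of $L$ that does not depend on $N$. Fix $N\ge8$ so large that this average is $o((\ell\Delta)^d)$. Then
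$$\sup_{B_\ell}|h|=o(\ell\Delta),\qquad\Delta=o(\ell),\qquad\varepsilon L=o(\Delta).\tag{7}$$
The first claim holds because $h$ is $2\Delta$-Lipschitz on $B_\ell$. For the second, note that $h+\kappa|x|^2/2$ is convex. Moving a distance $t=\min\{\ell,\Delta/\kappa\}$ from $x_*$ along the maximizing subgradient therefore increases $h$ by at least $t\Delta/2$, which forces $t=o(\ell)$. The third claim follows from $N\ge8$.

Consider the convex functions
$$x\mapsto\Delta^{-2}\big[\hat\varphi(x_*+\Delta x)-\hat\varphi(x_*)-\Delta\langle T(x_*),x\rangle\big].$$
Along a subsequence they converge locally uniformly to a convex function $f$, and $H_*=\nabla^2\varphi(x_*)$ converges to a matrix $H$. We have $|\partial f(x)-Hx|\le2$, and $\partial f(0)$ contains a unit vector $p$.

Center the matched pairs $(X_i,Y_{\sigma(i)})$ at $(x_*,T(x_*))$, rescale them by $1/\Delta$, and give each the mass $1/(k\bar\gamma(x_*)\Delta^d)$. Since $\varepsilon=o(\Delta)$, the two marginals converge vaguely to $dx$ and $dy/\det H$. By (4) and (5), if one endpoint of a pair stays bounded, so does the other. A subsequential limit thus has these marginals and is supported on the graph of $\partial f$.

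Almost every $y$ lies in $\partial f(x)$ for at most one $x$. Hence $|\partial f(E)|=\det H\,|E|$ for every Borel set $E$. By the Jörgens–Calabi–Pogorelov theorem for Alexandrov solutions (Figalli, 2017, Chapter 4), a convex function on $\mathbb R^d$ with this property is a quadratic polynomial. Since $\nabla f-Hx$ is bounded, it equals $p$. Thus
$$\Delta^{-1}\nabla h(x_*+\Delta x)\to p\quad\text{for almost every }x.\tag{8}$$

**Step 3: the marginals exclude this.** Fix $M\ge6\kappa$, and put $s=M\Delta$ and $\rho(x)=s+|x-x_*|$. Let $\eta$ be a standard mollifier supported on $B_s$. Let $\Gamma$ be the fundamental solution of $\mathcal A=\operatorname{div}(H_*^{-1}\nabla\,\cdot\,)$. Define $\zeta$ as $\partial_p(\Gamma*\eta)$ times a standard cutoff that equals one on $B_{\ell/8}$ and vanishes outside $B_{\ell/4}$. With constants independent of $M$,
$$|\nabla^j\zeta|\le C\rho^{1-d-j}\quad(j\le2),\qquad|\mathcal A\zeta-\partial_p\eta|\le C\ell^{-d-1}.$$
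Integration by parts, (7) and (8) give
$$I:=\int\langle\nabla\zeta,H_*^{-1}\nabla h\rangle\,dx=\int\eta\,\partial_ph\,dx+o(\Delta)=(1+o(1))\Delta.\tag{9}$$

We now bound $I$ using the matching. Taylor's formula and (4) give
$$\big|\zeta(Z')-\zeta(\hat X)-\langle\nabla\zeta,H_*^{-1}\nabla h\rangle\big|\le C\Delta^2\rho^{-d-1}+C\omega\rho^{-d}+o(\Delta/\ell)\,\rho^{1-d}.$$
The last term accounts for replacing $\nabla^2\varphi$ by $H_*$. By (5) and Lemma A.2, the left side vanishes unless $X\in B_{\ell/2}$.

The Lebesgue integrals of the three terms over $B_{\ell/2}$ are at most $C\Delta/M$, $C\varepsilon L$ and $o(\Delta)$. For the middle term, Lemma A.3 bounds the average of $\omega$ by $C\varepsilon$ on each $B_{s'}$ with $s\le s'\le\ell/2$, and there are at most $L$ dyadic scales. Replacing $\bar\gamma(x)/\bar\gamma(x_*)=1+o(\rho/\ell)$ by one costs another $o(\Delta)$. Finally,
$$\big|\mathbb E[\zeta(Z')-\zeta(\hat X)]\big|=\big|\mathbb E[\zeta(\hat Z)-\zeta(\hat X)]\big|\le C\bar\gamma(x_*)\,\varepsilon L.$$
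By (7), these bounds give $I\le C\Delta/M+o(\Delta)$. For large $M$ this contradicts (9). $\square$

### A.5 Proofs of Lemma 4.3 and Proposition 4.4

*Proof of Lemma 4.3.* Fix $k-2$ rows, and write $F(\mathsf a,\mathsf b)$ for the value as a function of the other two. We claim that
$$F(\mathsf a,\mathsf b)+F(\mathsf c,\mathsf e)\le\max\{F(\mathsf a,\mathsf c)+F(\mathsf b,\mathsf e),\ F(\mathsf a,\mathsf e)+F(\mathsf b,\mathsf c)\}.\tag{10}$$
Superpose optimal assignments for the two terms on the left. The alternating path from $\mathsf a$ enters rows only through edges of the second assignment, so it ends at $\mathsf c$ or $\mathsf e$. Exchanging the assignments along this path swaps $\mathsf a$ with that endpoint and preserves the total value. This proves (10).

Put $J(\mathsf a,\mathsf b)=F(\mathsf a,0)+F(\mathsf b,0)-F(\mathsf a,\mathsf b)-F(0,0)$. By (10),
$$J\ge0,\qquad J(\mathsf a,\mathsf b)\ge\min\{J(\mathsf a,\mathsf c),J(\mathsf c,\mathsf b)\}.$$
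Each relation $\{J>\tau\}$ is thus symmetric and transitive, so its indicator is a positive semidefinite kernel. Integrating over $\tau\ge0$ shows that $J$ is positive semidefinite.

Since $F$ is Lipschitz, approximation by finitely supported measures gives $\iint F\,d\theta\,d\theta=-\iint J\,d\theta\,d\theta\le0$ for $\theta=\mu'-\mu$. The second derivative of $\int F\,d(\mu+\tau\theta)^{\otimes k}$ in $\tau\in[0,1]$ is $k(k-1)$ times an average of such integrals. $\square$

*Proof of Proposition 4.4.* Let $V\ge0$ be bounded and supported in $\mathbb R^d\times B$. Condition on $Z_1,\dots,Z_k$. Let $\mu$ and $\mu'$ be the laws of the rows $(-c(X_1,Z_j))_j$ and $((V-c)(X_1,Z_j))_j$. Let $g_j\ge0$ be the increase in the optimal total cost when $X_1$ is forced to match $Z_j$. By Lemma 4.3, the functional lies below its tangent at $\mu$:
$$\int F\,d\mu'^{\otimes k}\le\int F\,d\mu^{\otimes k}+k\,\mathbb E\big[\max_j\,(V(X_1,Z_j)-g_j)\,\big|\,Z_1,\dots,Z_k\big].$$
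Average over the $Z_j$. The left side becomes at least $k\int(V-c)\,d\pi'$, and the first term on the right becomes $-k\int c\,d\pi$. The maximum is at most
$$V(X_1,Z_{\sigma(1)})+\sum_{j\ne\sigma(1)}(V(X_1,Z_j)-g_j)_+.$$
By symmetry in $j$,
$$\int V\,d(\pi'-\pi)\le\int c\,d(\pi'-\pi)+k\,\mathbb E\big[(V(X_1,Z_1)-g_1)_+;\ \sigma(1)\ne1\big].\tag{11}$$

Let $\mathcal G$ be the event that Proposition 4.2 holds both for the full batch and for the batch without $X_1,Z_1$. Condition on $X_1=x$ and $Z_1=z\in B$. On $\mathcal G\cap\{\sigma(1)\ne1\}$, some $X_i$ with $i\ge2$ is matched to $z$ in the full batch and to some $Z_j$ in the reduced batch. Both $X_i$ and $Z_j$ lie within $R=6L^ar_B$ of $z$.

The restriction of an optimal matching is optimal. Therefore
$$g_1=c(X_i,Z_j)-c(X_i,z)+A_{ij},$$
where $A_{ij}$ is a function of the samples other than $X_i$. The right side is affine in $X_i$, with gradient $T(z)-T(Z_j)$. So $0\le g_1\le\delta$ confines $X_i$ to a slab of width at most $\kappa\delta/|z-Z_j|$. A union bound over $i,j$ and (3) give
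$$\mathbb P(\mathcal G,\ \sigma(1)\ne1,\ g_1\le\delta\mid x,z)\le Ck^2\gamma(x_B)^2\int_{|z'-z|\le R}\frac{R^{d-1}\delta}{|z'-z|}\,dz'\lesssim\frac{\delta}{r_B^2}.$$

Integrating in $\delta$ bounds the last term of (11) by
$$L^Cr_B^{-2}\int V^2\,d\lambda+k\|V\|_\infty\mathbb P(\mathcal G^c).$$
Take $V=\frac12L^{-C}r_B^2(P'-P)_+\mathbf 1_B(z)$, with the same $C$. Since $P'\le1$ and $\mathbb P(\mathcal G^c)$ is negligible, the proposition follows. $\square$

### A.6 Proof of Proposition 4.5

Fix coordinates $i\ne j$ and put $\alpha=\gamma(x_B)/\gamma$. Let $\theta(x)$ be $(x-x_B)_j$ times a standard cutoff that equals one on $B$ and is supported in $2B$. The field
$$v=\alpha\,(\partial_j\theta\,e_i-\partial_i\theta\,e_j)$$
satisfies $\operatorname{div}(\gamma v)=0$ and $\|v\|_{C^2}\lesssim1$, and it equals $\alpha e_i$ on $B$. Its flow $\Theta_s$ preserves $\gamma$.

Let $\Theta'_s$ be either $\Theta_s$ or the identity. Then $\pi^s=(\Theta_s\times\Theta_s')_\#\pi$ is a multisample coupling: it uses the permutation that is optimal for the points $\Theta_{-s}X_n$ and $\Theta'_{-s}Z_n$. Its density is $P(\Theta_{-s}x,\Theta'_{-s}z)$. The function $s\mapsto\int c\,d\pi^s$ is minimal at zero, so its derivative vanishes there. We bound its second derivative for $|s|\le k^{-5}$.

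Suppose first that $\Theta'_s=\Theta_s$. We have
$$c(x,z)=\int_0^1(1-\tau)\,\nabla^2\varphi(z+\tau(x-z))[x-z,x-z]\,d\tau.$$
The vector $\Theta_sx-\Theta_sz$ and its first two $s$-derivatives are $\lesssim|x-z|$. Hence $|\partial_s^2c(\Theta_sx,\Theta_sz)|\lesssim|x-z|^2$, up to a factor polynomial in $x,z$. This derivative vanishes unless $x$ or $z$ lies in $2B$. Proposition 4.2 then gives
$$\int c\,d(\pi^s-\pi)\lesssim s^2r_B^2\,\gamma(B).$$
If $\Theta_s'$ is the identity, direct differentiation gives $\int c\,d(\pi^s-\pi)\lesssim s^2\gamma(B)$.

Apply Proposition 4.4 with $s=\pm k^{-5}$. The two signs control the positive and negative parts of the derivative of $P$ along the deformation. By Lemma A.1, the difference quotients differ from this derivative by $\lesssim k^{-3}$. Since $\lambda(B\times B)\le k$ and $k^{-1}\lesssim\gamma(B)$, all errors are absorbed. Summing over $i$,
$$\int_{B\times B}|\alpha(x)\nabla_xP+\alpha(z)\nabla_zP|^2\,d\lambda\lesssim\gamma(B),\qquad\int_{B\times B}|\nabla_xP|^2\,d\lambda\lesssim\frac{\gamma(B)}{r_B^2}.$$
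On the region in the proposition, $\alpha(z)\ge\frac12$ and $|\alpha(x)-\alpha(z)|\lesssim r_B$. Combining the two bounds finishes the proof. $\square$

### A.7 Proof of Theorem 4.1

Let $(x,z)\sim\pi$ and $\xi=z-x$, so that $x_0=x$ and $x_1=T(z)$. Write $\|\cdot\|$ for the norm of $L^2(\gamma)$, and $\mathsf p$ for any fixed function of $(x,z)$ with polynomial growth.

We use two families of intermediate points, indexed by $t\in[0,1]$:
$$w=x+t\xi\qquad\text{or}\qquad w=T_t^{-1}\big((1-t)x+tT(x+\xi)\big).\tag{12}$$
In both cases $|w-x|\le C|\xi|$, and $w$ is a $C^2$ function of $(x,\xi)$ whose derivatives grow polynomially. All bounds below are uniform in $t$.

Fix a large constant $b\ge a+2$, and let
$$\chi(w,\xi)=\mathbf 1\{r(w)\le L^{-b},\ |\xi|\le2L^ar(w)\}.$$
We have $\chi(w,\xi)=1$ whenever $r(x)\le L^{-b}/2$ and $|\xi|\le L^ar(x)$. By (3) and Markov's inequality, $\gamma(r>L^{-b}/2)\lesssim k^{-1}$. Proposition 4.2 and (3) therefore give
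$$\mathbb E\big[\mathsf p\,(1-\chi(w,\xi))\big]\lesssim k^{-1}\le k^{-4/d},\qquad\mathbb E\big[\mathsf p\,|\xi|^4\big]\lesssim k^{-4/d}.\tag{13}$$

**Lemma A.4.** *Let $U$ and $W$ be measurable, with $|U(y,\xi)|\le\chi(y,\xi)\,r(y)\,|W(y)|$. Then*
$$\big|\mathbb E[U(w,\xi)-U(x,\xi)]\big|\lesssim k^{-2/d}\|W\|.$$

*Proof.* The set $\{r\le L^{-b}\}$ is covered by $\lesssim1$ balls $\frac14B$, where each $B$ is a bulk ball centered in the set. So we may assume that $U(y,\xi)$ vanishes unless $y\in\frac14B$ and $|\xi|\le R:=4L^ar_B$.

The density of $(x,\xi)$ is $n(x,\xi)=k\gamma(x)\gamma(x+\xi)P(x,x+\xi)$. By Proposition 4.5 and $P\le1$,
$$\int_{|\xi|\le R}\|n(\cdot,\xi)\|^2_{H^1(\frac12B)}\,d\xi\lesssim k\,\gamma(x_B)^3.\tag{14}$$

Fix $\xi$ with $|\xi|\le R$. As a function of $x\in\frac12B$, the displacement $w-x$ has $C^1$ norm $\lesssim r_B$ and $C^2$ norm $\lesssim1$. For $b$ large, the maps $w_\tau=x+\tau(w-x)$, $\tau\in[0,1]$, therefore satisfy $|\nabla_xw_\tau-I|\le\frac12$ and are injective. Also, $U(w_\tau,\xi)$ has compact support in $\frac12B$. For smooth $U$, integration by parts gives
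$$\frac d{d\tau}\int U(w_\tau,\xi)\,n\,dx=-\int U(w_\tau,\xi)\operatorname{div}_x\big(n\,(\nabla_xw_\tau)^{-1}(w-x)\big)dx.$$
It follows that
$$\Big|\int\big(U(w,\xi)-U(x,\xi)\big)\,n\,dx\Big|\lesssim r_B\,\|U(\cdot,\xi)\|_{L^2(dx)}\,\|n(\cdot,\xi)\|_{H^1(\frac12B)},$$
and this extends to measurable $U$ by density.

We have $\|U(\cdot,\xi)\|_{L^2(dx)}\le Cr_B\gamma(x_B)^{-1/2}\|W\|$. Integrating in $\xi$ with Cauchy–Schwarz and (14) gives the bound
$$\lesssim\big(r_B^4\gamma(x_B)\big)^{1/2}\big(k\gamma(x_B)r_B^d\big)^{1/2}\|W\|.$$
Now apply (3). $\square$

**Step 1: the mean displacement given $x$.** Let $m(x)=\mathbb E[\xi\mid x]$, and define
$$\Phi(x)=\mathbb E\max_\sigma\Big[\langle x,Y_{\sigma(1)}\rangle+\sum_{i\ge2}\langle X_i,Y_{\sigma(i)}\rangle\Big].$$
This function is convex. Since the maximizer is almost surely unique, $\Phi$ is $C^1$ and $\nabla\Phi(x)=\mathbb E[T(z)\mid x]$. Put $G=\nabla(\Phi-\varphi)$. Then $|G(x)|\le C(L+|x|)$, and Taylor's formula and (13) give
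$$\|G-\nabla^2\varphi\,m\|\lesssim k^{-2/d}.\tag{15}$$

Because $x$ and $z$ have the same law,
$$0=\mathbb E\big[(\Phi-\varphi)(z)-(\Phi-\varphi)(x)\big]=\int_0^1\mathbb E\langle G(x+t\xi),\xi\rangle\,dt.$$
Apply Lemma A.4 to $U(y,\xi)=\chi(y,\xi)\langle G(y),\xi\rangle$, and remove the cutoff using (13). This gives
$$\int\langle G,m\rangle\,d\gamma\lesssim k^{-2/d}\|G\|+k^{-4/d}.$$
By (15), the left side is at least $\kappa^{-1}\|G\|^2-L^Ck^{-2/d}\|G\|$. Hence $\|G\|\lesssim k^{-2/d}$, and so $\|m\|\lesssim k^{-2/d}$.

**Step 2: the mean displacement given $x_t$.** Take the second family in (12), so that $x_t=T_t(w)$. Let $W(w)=\mathbb E[\chi(w,\xi)\,\xi\mid w]$. We choose a version with $|W|\le2L^ar$ everywhere and $W=0$ where $r>L^{-b}$. Define
$$U(y,\xi)=\chi(y,\xi)\big(2\langle W(y),\xi\rangle-|W(y)|^2\big).$$
Then $|U|\le6L^a\chi\,r|W|$ and $\mathbb E\,U(w,\xi)\ge\mathbb E|W(w)|^2$. By Lemma A.4 and (13),
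$$\mathbb E|W(w)|^2\le2\|W\|\|m\|-\|W\|^2+L^C\big(k^{-2/d}\|W\|+k^{-4/d}\big).$$
By Step 1, the right side is $\lesssim k^{-4/d}$ for every value of $\|W\|$. Removing the cutoff with (13),
$$\mathbb E\big|\mathbb E[\xi\mid w]\big|^2\lesssim k^{-4/d}.\tag{16}$$

**Step 3: the vector field.** Put $H=\nabla^2\varphi(w)$ and $H_t=(1-t)I+tH$. Expand the identity $(1-t)(x-w)+t(T(z)-T(w))=0$ around $w$. Up to errors $O(\mathsf p|\xi|^2)$, it gives $x-w=-tH_t^{-1}H\xi$ and $z-w=(1-t)H_t^{-1}\xi$. Therefore
$$x_1-x_0-u_t^*(x_t)=T(z)-T(w)-(x-w)=HH_t^{-1}\xi+O(\mathsf p|\xi|^2).$$
The matrix $HH_t^{-1}$ is a bounded function of $w$. Conditioning on $w$ and using (13) and (16) proves part 1.

**Step 4: the flow.** By (A), $u_t^*$ is Lipschitz uniformly in $t$. Since $\psi_t$ has the law of $x_t$, part 1 and Grönwall's inequality give
$$\sup_t\mathbb E|\psi_t-T_t(\psi_0)|^2\lesssim k^{-4/d}.$$
For each path, $\psi_1-\psi_0$ is the best constant approximation of $\dot\psi_t$ in $L^2(dt)$. Comparing it with the constant $T(\psi_0)-\psi_0=u_t^*(T_t(\psi_0))$ gives
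$$S\le\int_0^1\mathbb E\big|u_t(\psi_t)-u_t^*(T_t(\psi_0))\big|^2dt\lesssim k^{-4/d}.$$

The excess cost of any coupling $(x',T(z'))$ of $q_0$ and $q_1$ equals $2\mathbb E\,c(x',z')$, which is at most $\kappa\,\mathbb E|x'-z'|^2$. Applied to $(\psi_0,\psi_1)$, this completes part 3. Applied to $(x_0,x_1)$, together with (13), it gives the upper bound in part 4. The middle inequality in part 4 follows from (1).

Finally, $q_1$ has a bounded density and finite variance, so its entropy is finite. Theorem 3.2 supplies the lower bounds in parts 2 and 4. $\square$
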